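# Transfer Learning for High-dimensional Linear Regression under Heterogeneous Designs: The Exact Minimax Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies estimation and prediction in a sparse linear model when samples from related models are available. Li, Cai and Li gave the rate of convergence for this problem. We determine the minimax risk up to a factor $1+o(1)$. Each sample may have its own well-conditioned covariance matrix and its own $\ell_1$ distance from the target. The risk is the value of a packing problem, and one estimator attains it for estimation and prediction simultaneously. For prediction, it is also attained without knowing which samples are informative, provided that it is large compared with the inverse primary sample size. The packing problem is solved explicitly in several cases. With large auxiliary samples of common radius, covariate shift has no first-order effect on the prediction risk as long as the target covariance is at most twice the average auxiliary covariance. The factor two is sharp.

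## 1. Introduction

A small regression study is often accompanied by studies of related populations, and transfer learning uses them to improve the fit of the target model. Rates of convergence tell us when the improvement is of a larger order. They do not tell us the worth of an auxiliary sample three times the size of the primary one, or the loss caused by a different correlation structure in that sample. Such effects change only the constant in the risk. This paper identifies that constant.

### 1.1 The Transfer Learning Model

We observe a primary sample, $k=0$, and $K\ge1$ auxiliary samples,
$$y_i^{(k)}=(x_i^{(k)})^\top w_i^{(k)}+\epsilon_i^{(k)},\qquad x_i^{(k)}\sim N(0,\Sigma_k),\quad 1\le i\le n_k,\ 0\le k\le K.$$
The target is $w_i^{(0)}=\beta\in\mathbb R^p$. The parameters satisfy
$$\|\beta\|_0\le s,\qquad \|w_i^{(k)}-\beta\|_1\le h_k\quad(1\le k\le K),\tag{1}$$
where $h_k=\infty$ describes a non-informative sample. The number $K$ is fixed. The coefficient may vary within an auxiliary sample, so each such sample can pool any number of studies that share a covariance matrix.

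For informative studies with common radius $h$ and total size $n_{\mathcal A}$, Li, Cai and Li (2022) bound the squared error of their Oracle Trans-Lasso by
$$O_P\Big(\frac{s\log p}{n_0+n_{\mathcal A}}+\frac{s\log p}{n_0}\wedge C_\Sigma h\sqrt{\frac{\log p}{n_0}}\wedge C_\Sigma^2h^2\Big).\tag{2}$$
Their main theorem treats a common covariance matrix, where $C_\Sigma=1$, and is paired with a lower bound. It corresponds to $K=1$ and $\Sigma_1=\Sigma_0$ here. Under heterogeneous designs, $C_\Sigma$ can diverge even when all eigenvalues are bounded.

### 1.2 Our Contributions

We replace (2) by an asymptotic equality. Theorems 1 and 2 show that the minimax risk, in probability, is $(1+o(1))R_\Omega$ for a deterministic quantity $R_\Omega$ defined in Section 2.2. This holds for arbitrary well-conditioned $\Sigma_0,\dots,\Sigma_K$, arbitrary radii, and both losses. The only requirement on the order of the risk is that it tends to zero. Theorem 3 gives adaptation to the sparsity and the radii.

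Theorems 4 and 5 evaluate the risk. For example, take unit noise levels, a common radius, $n_{\mathcal A}\gg n_0$ and circulant covariance matrices. The minimax prediction risk is then asymptotic to
$$\Gamma\cdot\frac{2s\log(p/s)}{n_{\mathcal A}}+R_c,\qquad \Gamma=\max_{v\ne0}\frac{v^\top\Sigma_0v}{\|v\|_0\;v^\top\bar\Sigma v}.$$
Here $\bar\Sigma$ is the average auxiliary covariance, and the contrast term $R_c$ does not depend on the designs. Thus heterogeneity acts on the first term of the risk, whereas in (2) it multiplies the second.

### 1.3 Related Literature

Following Bastani (2021) and Li, Cai and Li (2022), rates of the form (2) were extended to generalized linear models by Tian and Feng (2023). He et al. (2024) removed $C_\Sigma$ when $n_0\gtrsim s\log p$ and each auxiliary study is large. Lim and Kolar (2026) treat several responses, and Chakraborty and Maity (2026) study the cost of unknown source biases. These results hold up to constant or logarithmic factors. Okajima and Obuchi (2025) use the replica method to evaluate particular Lasso-type transfer procedures.

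For a single sample, exact minimax constants were found by Donoho and Johnstone (1994) in the sequence model. Su and Candès (2016) and Guo et al. (2024) obtained them for isotropic Gaussian designs.

Several of our tools are borrowed. Penalizing by code length is due to Barron and Cover (1991); see also Birgé and Massart (2001). Penalties close to $2u\log(p/u)$ give exact constants in the sequence model (Abramovich et al., 2006; Wu and Zhou, 2013). Splitting a support into small components of a thresholded Gram graph is the idea of graphlet screening (Jin, Zhang and Zhang, 2014). There the support is random, while here the splitting is forced by the selection rule. Our lower bound extends the classical prior made of independent, randomly placed spikes.

### 1.4 Organization and Notation

Section 2 gives the estimator and the exact risk when the radii are known. Section 3 treats unknown radii, and Section 4 derives explicit formulas. Proofs are in the Appendix.

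Let $[p]=\{1,\dots,p\}$, $L=\log(p/s)$, $\|v\|_M^2=v^\top Mv$ and $\varphi(u)=u\log(ep/u)$, with $\varphi(0)=0$. The vector $v_T$ equals $v$ on $T$ and zero elsewhere, and $V_T$ is the space of vectors supported on $T$. "Largest coordinates" refers to absolute values, with ties broken by index. The loss is $\|\hat\beta-\beta\|_\Omega^2$, where $\Omega=I$ for estimation and $\Omega=\Sigma_0$ for out-of-sample prediction. Put
$$w^{(k)}=\frac1{n_k}\sum_iw_i^{(k)},\qquad \sigma_k^2=\frac1{n_k}\sum_i\mathrm{Var}\big(y_i^{(k)}-(x_i^{(k)})^\top w^{(k)}\big),\qquad m_k=\frac{n_k}{\sigma_k^2}.$$
For a single study, $\sigma_k^2$ is the noise variance. For a pool it also includes the variation between studies, which is at most $h_k^2$.

## 2. Estimation with Known Informative Levels

### 2.1 The Oracle Algorithm

The basic step selects one support for several samples by penalized least squares. The penalty is a code length under which a coordinate is cheap if it is correlated with coordinates already chosen, or if its local correlation pattern is rare.

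The code depends on a small $\eta>0$, a guide vector $b$ (zero unless specified), and symmetric estimates $\hat\Sigma_0,\dots,\hat\Sigma_K$. Join $j\neq j'$ in a graph if $\max_k|(\hat\Sigma_k)_{jj'}|>\eta$. Two coordinates have the same *type* if a bijection between their graph balls of radius $1/\eta$ maps one to the other and preserves the entries of every $\hat\Sigma_k$, rounded to multiples of $\eta^2$.

A set $T$ may be enlarged to $T\cup U$ by three kinds of move.

- **(M1)** Take $\Lambda$ to be $[p]$ or a type class, and a nonempty $U\subseteq\Lambda$. The price is $|U|\log(e|\Lambda|/|U|)+2|U|+\log(1+\#\text{types})$.
- **(M2)** Take $U$ inside the set $N(T)$ of graph neighbours of $T$. The price is $|N(T)|+2$.
- **(M3)** Take an integer vector $v\in V_T$, an integer $u\ge1$, and one of the vectors $b,\hat\Sigma_0v,\dots,\hat\Sigma_Kv$. Take $U$ among its $u$ largest coordinates. The price is $\|v\|_1+|T|+3u+K$.

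Let $\ell(T)$ be the least total price of reaching $T$ from $\emptyset$.

**Algorithm 1: Joint selection and refitting.** *Input:* samples indexed by $a\in\mathcal I$, of smallest size $n$.

*Step 1.* Split each sample at random into fractions $1-\eta$ and $\eta$. Let $n_a'$ be the size of the first part and $\mathrm{RSS}_a(T)$ its least residual sum of squares over $V_T$. Call $T$ admissible if $\varphi(|T|)\le\eta^4n$. Let $\hat\sigma_a^2$ be the minimum of $\mathrm{RSS}_a(T)/n_a'$ over admissible $T$.

*Step 2.* Let $\hat T$ minimize, over admissible $T$,
$$\sum_{a\in\mathcal I}\frac{\mathrm{RSS}_a(T)}{\hat\sigma_a^2}+\mathrm{pen}(T),\qquad \mathrm{pen}(T)=2(1+\eta)\ell(T)+\eta\varphi(|T|)+\frac{|T|}\eta.$$

*Step 3.* Output the least squares fits $\hat\theta_a\in V_{\hat T}$ computed on the second parts.

Let $h=h_{k_*}=\min_kh_k$ and $\mathcal A=\{k\ge1:h_k\le C_1s\sqrt{L/n_1}\}$. Here $C_1$ is a large constant depending only on the constant $C_0$ below.

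**Algorithm 2: Oracle estimator.**

*(a) Comparable sample sizes.* Run Algorithm 1 on $\{0\}\cup\mathcal A$ and output $\hat\beta=\hat\theta_0$.

*(b) Large auxiliary samples.* If $h>C_1s\sqrt{L/n_0}$, run Algorithm 1 on the primary sample alone. Otherwise proceed in two steps.

*Step 1.* Run Algorithm 1 on $\mathcal A\cup\{k_*\}$ with a smaller constant $\eta'$, and put $\hat w=\hat\theta_{k_*}$.

*Step 2.* If $C_1n_0h^2\le\log p$, output $\hat\beta=\hat w$. Otherwise run Algorithm 1 on $(X^{(0)},y^{(0)}-X^{(0)}\hat w)$ with guide $\hat w$, and output $\hat\beta=\hat w+\hat\theta_0$.

The two steps in (b), an auxiliary fit and then a correction, follow Bastani (2021) and Li, Cai and Li (2022).

### 2.2 Theoretical Properties

For $z=(z^{(0)},\dots,z^{(K)})\in(\mathbb R^p)^{K+1}$, define the *energy* $\mathcal E(z)=\sum_{k=0}^Km_k\|z^{(k)}\|_{\Sigma_k}^2$.

**Definition 1.** A *scheme* is a finite list of independent, finitely valued random elements $z_i$ of $(\mathbb R^p)^{K+1}$, called atoms, such that
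$$\sum_i\|z_i^{(0)}\|_0\le s,\qquad\sum_i\|z_i^{(0)}-z_i^{(k)}\|_1\le h_k\quad(1\le k\le K)\tag{3}$$
almost surely, and
$$\max_{j\le p}\sum_i\mathbb E\Big[e^{\mathcal E(z_i)/2}\,\mathbb 1\{z_{i,j}^{(0)}\ne0\}\Big]\le\frac1L.\tag{4}$$
The left side of (4) is its *load*. Its *value* is $\sum_i\min\|z_i^{(0)}\|_\Omega^2$, the minimum being over the possible values of $z_i$. Let $R_\Omega$ be the supremum of the value over all schemes.

Constraint (3) places the sum of the atoms in the parameter space. Constraint (4) requires an atom of energy $\mathcal E$ to be spread over more than $e^{\mathcal E/2}$ locations, which prevents it from being found.

**Condition 1.** The covariate vectors are independent. Each $\Sigma_k$ has unit diagonal and eigenvalues in $[1/C_0,C_0]$.

**Condition 2.** The errors are centred, independent of each other and of the covariates, and satisfy $\mathbb Ee^{u\epsilon_i^{(k)}}\le e^{C_0^2u^2}$ for all $u$. Moreover, $\|w_i^{(k)}\|_2\le C_0$ and $\sigma_k\in[1/C_0,C_0]$.

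**Condition 3.** We have $n_0\to\infty$, $s\to\infty$, $s/p\to0$ and $R_I\to0$. Either (a) all ratios among $n_0,\dots,n_K$ are at most $C_0$, or (b) all ratios among $n_1,\dots,n_K$ are at most $C_0$ and $n_1/n_0\to\infty$.

**Condition 4.** The $\hat\Sigma_k$ are independent of the data passed to the algorithm. For every fixed $C$, $\max_{|J|\le Cs}\|(\hat\Sigma_k-\Sigma_k)_{JJ}\|_{\rm op}=o_P(1)$.

Let $\mathcal P$ be the set of laws satisfying (1) and Conditions 1 and 2, with given $\Sigma_k$ and $\sigma_k$.

**Theorem 1 (Upper bound).** *Assume Conditions 1–4. For every $\gamma>0$ there are constants $\eta,\eta'$, depending only on $\gamma,C_0,K$, such that Algorithm 2 satisfies, for both $\Omega=I$ and $\Omega=\Sigma_0$,*
$$\sup_{\mathcal P}\mathbb P\big(\|\hat\beta-\beta\|_\Omega^2>(1+\gamma)R_\Omega\big)\to0.$$

The proof shows that the part of the signal missed by $\hat T$ splits into small, nearly orthogonal clusters. Moving each cluster to a random location of the same type produces a scheme whose value is essentially the realized loss.

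Condition 4 does not restrict the minimax statement, because one may take $\hat\Sigma_k=\Sigma_k$. It also holds for sample covariances from a small held-out fraction of the rows whenever $sL=o(n_k)$. This is automatic for $k\ge1$, and for $k=0$ in case (a). For $k=0$ in case (b), any one of the following suffices: $sL=o(n_0)$, enough unlabelled primary covariates, or a covariance matrix known to be common to all samples.

**Theorem 2 (Minimax lower bound).** *Assume Conditions 1–3. For every $\gamma>0$ and $\Omega\in\{I,\Sigma_0\}$,*
$$\inf_{\hat\beta}\sup_{\mathcal P}\mathbb P\big(\|\hat\beta-\beta\|_\Omega^2\ge(1-\gamma)R_\Omega\big)\to1.$$

Hence $R_\Omega$ is the exact asymptotic minimax risk. By passing to subsequences, this conclusion extends from (a) and (b) to all mutually comparable auxiliary sizes with $n_1\gtrsim n_0$.

## 3. Unknown Set of Informative Auxiliary Samples

Algorithm 2 uses $s$ and the radii only to choose $\mathcal A$, $k_*$ and a branch. There are boundedly many possible choices.

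Hold out a fraction $\eta$ of the primary sample and compute the output of Algorithm 2 under every choice. Let $\tilde\beta$ be the candidate with the smallest held-out residual sum of squares. When $K=1$ in case (b), first add $\sqrt{n_0\wedge\log p}$ to the score of every candidate other than $\hat w$.

**Theorem 3 (Adaptation).** *Assume Conditions 1–4, and that $K=1$ or $n_0R_{\Sigma_0}\to\infty$. For every $\gamma>0$ there are $\eta,\eta'$, depending only on $\gamma,C_0,K$, such that*
$$\sup_{\mathcal P}\mathbb P\big(\|\tilde\beta-\beta\|_{\Sigma_0}^2>(1+\gamma)R_{\Sigma_0}\big)\to0.$$

The requirement $n_0R_{\Sigma_0}\to\infty$ always holds in case (a). For $K=1$ with a common covariance matrix, the exact prediction risk is therefore attained without knowledge of $s$, $h$, the noise levels or that matrix.

## 4. Explicit Risks for Homogeneous and Heterogeneous Designs

### 4.1 Homogeneous Designs

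Let $R^\circ$ be the maximum of $\sum_{j\le s}b_j^2$ over $b,a_1,\dots,a_K\in\mathbb R^s$ subject to
$$\|b-a_k\|_1\le h_k\quad(k\le K),\qquad m_0b_j^2+\sum_{k\ge1}m_ka_{k,j}^2\le2\log(p/j)\quad(j\le s).$$

**Theorem 4.** *Under Conditions 1–3, $R_\Omega\ge(1-o(1))R^\circ$. If all $\Sigma_k$ are equal, then $R_{\Sigma_0}\sim R^\circ$.*

*For $K=1$ in case (a), put $\rho=m_1/(m_0+m_1)$, $\lambda^2=2L/m_0$ and $x=\sqrt\rho\,h/(s\lambda)$. Then $R^\circ\sim s\lambda^2\Psi_\rho(x)$, where*
$$\Psi_\rho(x)=\begin{cases}1-\rho+x,&0\le x\le(2\rho-1)_+,\\[2pt] \big(\sqrt\rho\,x+\sqrt{(1-\rho)(1-x^2)}\big)^2,&(2\rho-1)_+\le x\le\sqrt\rho,\\[2pt] 1,&x\ge\sqrt\rho.\end{cases}$$

The function $\Psi_\rho$ is the fraction of the target-only risk that remains after transfer. The rate (2) shows no gain in this regime, although there is a first-order gain whenever $h/(s\lambda)$ stays bounded below one.

### 4.2 Heterogeneous Designs

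Put $m_+=\sum_{k\ge1}m_k$, $\bar\Sigma=\sum_{k\ge1}m_k\Sigma_k/m_+$ and $\lambda_j^2=2\log(p/j)/m_0$. Define
$$\Gamma=\max_{v\ne0}\frac{\|v\|_{\Sigma_0}^2}{\|v\|_0\,\|v\|_{\bar\Sigma}^2},\qquad R_c=\max\Big\{\sum_{j\le s}b_j^2:\ 0\le b_j\le\lambda_j,\ \sum_jb_j\le h\Big\}.$$
The second maximum is attained by filling the coordinates in order. Thus $R_c=h^2$ for $h\le\lambda_1$, and $R_c\sim h\lambda_t$ when $h=\lambda_1+\dots+\lambda_t$ with $t\to\infty$ and $t\le s$.

**Theorem 5.** *Assume Conditions 1–3 in case (b), with $h_k=h$ for all $k$. Then*
$$(1-o(1))\Big(\frac{2sL}{m_+}+R_c\Big)\le R_{\Sigma_0}\le(1+o(1))\Big(\Gamma\,\frac{2sL}{m_+}+R_c\Big).$$
*The upper bound is an asymptotic equality if $\Sigma_0$ and $\bar\Sigma$ are invariant under a common transitive group of coordinate permutations.*

If $\Sigma_0\preceq\kappa\bar\Sigma$, the unit diagonals give $1\le\Gamma\le\max(1,\kappa/2)$. For $\kappa\le2$, the risk is therefore asymptotically the same as with identity covariances.

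For $\kappa>2$ and even $p$, take $\Sigma_0=I$ and let each auxiliary covariance consist of $2\times2$ blocks with correlation $1-1/\kappa$. Then $\Gamma=\kappa/2$ and the upper bound is attained. The threshold two is thus sharp.

## 5. Discussion

The exact risk of transfer learning is governed by the small correlated patterns in the designs and by how often they occur. Several limitations remain. Algorithm 1 is a combinatorial search, and we make no claim of polynomial running time. The results are in probability and concern a bounded number of distinct covariance matrices and radii. Adaptation in Theorem 3 is proved for prediction only. Whether the constant can be reached efficiently under general designs is left open.

## Appendix A. Proofs in Section 2

Constants $c,C$ depend only on $C_0$ and $K$. The symbols $O(\cdot)$ and $o(\cdot)$ may also depend on fixed tuning constants. Uniformity over $\mathcal P$ follows by treating an arbitrary sequence of laws, and we pass to subsequences freely. We often use $\|v\|_{\Sigma_k}\le\|v\|_1$ and
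$$u\log(eq/u)\le u\log(q/t)+t\qquad(u,q,t>0).\tag{5}$$

### A.1 Two facts on schemes

**Lemma 1.** *(i) Suppose a list has load at most one and every $z_i^{(0)}$ is nonzero almost surely. Choose for each atom a value of least energy, and order these energies decreasingly. Then $\mathcal E_i\le2\log(p/i)$.*

*(ii) $R_\Omega\ge(1-o(1))R^\circ$.*

*Proof.* Summing the load over $j$ gives $\sum_ie^{\mathcal E_i/2}\le p$, which proves (i).

For (ii), multiply a maximizer for $R^\circ$ by $\sqrt{1-\delta}$. Place each $(b_j,a_{1,j},\dots,a_{K,j})$ at a uniformly random coordinate. The value is $(1-\delta)R^\circ$, and the load is at most
$$p^{-1}\sum_{j\le s}(p/j)^{1-\delta}\le(s/p)^\delta/\delta=o(1/L).\qquad\square$$

### A.2 The selection step

Consider one run of Algorithm 1 on $r\le K+1$ samples with sizes in $[n,C_0n]$ and row coefficients of norm at most $3C_0$. Let $\theta_a$ be the average coefficient in sample $a$. Condition on the guide and on the $\hat\Sigma_k$.

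By Condition 4, with probability tending to one the graph has degree at most $C/\eta^2$. The ball sizes and the number of types are then $O(1)$.

From any $T$, the sum of $e^{-\text{price}}$ over all moves is at most $0.16+0.14+0.13<1/2$. For (M3) this uses $\sum_{j\in\mathbb Z}e^{-|j|}<e$. Hence
$$\sum_Te^{-\ell(T)}\le2,\qquad\ell(T\cup U)\le\ell(T)+\varphi(|U|)+2|U|+O(1).\tag{6}$$

Write $\|\cdot\|_{(a)}$ and $\langle\cdot,\cdot\rangle_{(a)}$ for the norm and inner product given by $\Sigma_a$. Let $P_{a,T}$ be the corresponding projection on $V_T$. Put $Q_{a,T}=I-P_{a,T}$, $\mu_a=n_a'/\sigma_a^2$, and
$$e_{a,T}=\sqrt{\mu_a}\,Q_{a,T}\theta_a,\qquad B(T)=\sum_a\|e_{a,T}\|_{(a)}^2.$$

**Lemma 2.** *Let $\eta$ be small. Suppose $H\to\infty$, $H=o(n)$, and $B(T^*)+\varphi(|T^*|)\le H$ for some $T^*$.*

*(i) $\|\hat\theta_a-\theta_a\|_2^2=O_P(H/n)$.*

*(ii) If also $H=o(p)$, then with probability tending to one*
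$$\varphi(|\hat T|)\le CH/\eta,\qquad B(\hat T)\le4H,\qquad\|\hat\theta_a-P_{a,\hat T}\theta_a\|_2^2=o(H/n),$$
*and, uniformly over $U$ with $\varphi(|U|)=O(H)$,*
$$B(\hat T)-B(\hat T\cup U)\le2(1+\eta)\{\ell(\hat T\cup U)-\ell(\hat T)\}+\eta\varphi(|U|)+o(H).\tag{7}$$

*Proof.* **Step 1: the noise.** Condition on the split. On the first parts put $\xi_a=y_a-X_a\theta_a$ and
$$W(v)=\sum_aW_a(v_a),\qquad W_a(v_a)=\frac{\xi_a^\top X_av_a}{\sigma_a\sqrt{n_a'}},\qquad\|v\|^2=\sum_a\|v_a\|_{(a)}^2.$$
Let $\gamma_{a,i}$ be the coefficient of row $i$ minus $\theta_a$. These bounded vectors sum to zero, so their sum over either random part is $O_P(\sqrt n)$. Thus $\mathbb EW(v)=O_P(1)\|v\|$ uniformly in $v$. Gaussian fourth moments give
$$\mathrm{Var}\,W(v)=(1+o_P(1))\|v\|^2+\sum_{a,i}\frac{\langle\gamma_{a,i},v_a\rangle_{(a)}^2}{\sigma_a^2n_a'}.$$

The last quadratic form has bounded trace. Put $\delta=\eta/20$. The eigenvectors of the form with eigenvalue above $\delta/2$ span a space of dimension $O(1)$. Let $W^\circ(v)$ be $W-\mathbb EW$ evaluated at the component of $v$ orthogonal to that space. Then $W(v)=W^\circ(v)+O_P(1)\|v\|$ uniformly.

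For $\|v\|\le1$, $W^\circ(v)$ is a sum of independent centred terms with sub-exponential norms at most $C/\sqrt n$. Therefore
$$\log\mathbb Ee^{uW^\circ(v)}\le(1+\delta)u^2/2+Cu^3/\sqrt n\qquad(0\le u\le c\sqrt n).$$
Taking $u=\sqrt{2x}$ gives
$$\mathbb P\big(W^\circ(v)>(1+\delta)\sqrt{2x}\,\|v\|\big)\le e^{-x}\qquad(x\le c\delta^2n).\tag{8}$$

Let $Z_a(T)$ and $Z_a^+(T)$ be the norms of the functional $W_a$ on $V_T$ and on $V_T+\mathbb R\theta_a$. Put
$$x_T=\ell(T)+r(|T|+1)\log(3/\delta)+\sqrt H,$$
which is at most $\eta^3n$ for admissible $T$. Apply (8) on a $\delta$-net of the unit sphere of $\prod_a(V_T+\mathbb R\theta_a)$, and sum over $T$ using (6). With probability tending to one, all admissible $T$ satisfy
$$\sum_aZ_a^+(T)^2\le2(1+3\delta)^2x_T\le2(1+\eta/3)x_T.\tag{9}$$

**Step 2: the size of $\hat T$.** The singular values of an $N\times d$ standard Gaussian matrix, $d\le N$, lie within $\sqrt d+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). A union bound gives, for all admissible $T$ and $v\in V_T+\mathbb R\theta_a$,
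$$\big|\|X_av\|_2^2/n_a'-\|v\|_{(a)}^2\big|\le\omega_T\|v\|_{(a)}^2,\qquad\omega_T=C\sqrt{(\varphi(|T|)+\sqrt H)/n}\le C\eta^2.$$
Put $D_a(T)=(\mathrm{RSS}_a(T)-\|\xi_a\|_2^2)/\sigma_a^2$. Then
$$D_a(T)=\min_{v\in e_{a,T}+V_T}\Big\{2W_a(v)+\frac{\|X_av\|_2^2}{n_a'}\Big\}\ge\frac\eta8\|e_{a,T}\|_{(a)}^2-\frac{Z_a^+(T)^2}{1-\omega_T-\eta/8}.\tag{10}$$
Also $D_a(T^*)\le3H$ with probability tending to one, and $\|\xi_a\|_2^2/n_a'=\sigma_a^2+o_P(1)$. It follows that $1-C\eta^3\le\hat\sigma_a^2/\sigma_a^2\le1+o(1)$.

Up to a term free of $T$, the criterion equals $\sum_a(\sigma_a^2/\hat\sigma_a^2)D_a(T)+\mathrm{pen}(T)$. By (9) and (10), for small $\eta$ this is at least
$$\eta B(T)/16-2(1+\eta)x_T+\mathrm{pen}(T)\ge\eta B(T)/16+\eta\varphi(|T|)-o(H).$$
At $T^*$ it is at most $CH+|T^*|/\eta$. Hence $B(\hat T)+\varphi(|\hat T|)=O(H)$.

If $H=o(p)$, then $\varphi(u)=O(H)$ implies $u=o(H)$ for $u\le p$. In that case $\varphi(|\hat T|)\le CH/\eta$ and $|\hat T|=o(H)$.

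Given the split, the second parts are independent of $\hat T$. On them, the least squares score at $P_{a,\hat T}\theta_a$, restricted to $V_{\hat T}$, has a mean of norm $O_P(\sqrt n)$ and variance $O(n)$ in each unit direction. Since $|\hat T|=o(n)$, the Gram matrix on $V_{\hat T}$ has eigenvalues of order $n$. So $\|\hat\theta_a-P_{a,\hat T}\theta_a\|_2^2=O_P(|\hat T|/n)$. This proves (i) and the first and third bounds in (ii).

**Step 3: the cross term.** Let $H=o(p)$. For a fixed $C'$, let $\mathcal T=\{T:B(T)+\varphi(|T|)\le C'H\}$. We claim that
$$\max_{T\in\mathcal T}|W_a(e_{a,T})|=o_P(H).\tag{11}$$
The sets in $\mathcal T$ have at most $\bar u=o(H)$ elements, and $|\mathcal T|\le e^{C'H}$. Fix a small $\delta'>0$ and write $\theta=\sqrt{\mu_a}\theta_a$ and $e=e_{a,T}$.

Let $G$ hold the $\bar u$ largest coordinates of $\theta$, and put $v_0=\theta-\theta_{T\cap G}$. Then $\|v_0\|_2^2\le2\|\theta_{T^c}\|_2^2\le2\|e\|_2^2$. Define
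$$v_{l+1}=v_l-C_0^{-1}(\Sigma_av_l)_{T\cap G_l},$$
where $G_l$ holds the $\lceil\bar u/\delta'^2\rceil$ largest coordinates of $\Sigma_av_l$.

We have $v_l-e\in V_T$, $(\Sigma_ae)_T=0$ and $\|(\Sigma_av_l)_{T\setminus G_l}\|_2\le\delta'\|\Sigma_av_l\|_2$. Consequently
$$\|v_{l+1}-e\|_2\le(1-C_0^{-2})\|v_l-e\|_2+\delta'\|v_l\|_2.$$
After $l=O(1)$ steps, $\|v_l-e\|_2\le C\delta'\|e\|_2$.

Each step depends on $T$ only through a subset of $O(\bar u)$ already determined coordinates. So $v_l$ takes $e^{o(H)}$ values as $T$ ranges over $\mathcal T$. By (8) and union bounds, $W_a(v_l)=o_P(H)$ and $|W_a(e-v_l)|\le CC'\delta'H+o_P(H)$ uniformly. As $\delta'$ is arbitrary, (11) follows.

**Step 4.** On $\mathcal T$ we have $\omega_T=o(1)$ and $Z_a(T)^2=O(H)$. The identity in (10) and the bound (11) give
$$\sum_aD_a(T)=B(T)-\sum_aZ_a(T)^2+o(H).$$
The set $\hat T\cup U$ is admissible and lies in $\mathcal T$ for large $C'$. Enlarging a set decreases $D_a$ and increases $Z_a$. Since $\sigma_a^2/\hat\sigma_a^2\ge1-o(1)$, optimality of $\hat T$ yields
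$$B(\hat T)-B(\hat T\cup U)\le\mathrm{pen}(\hat T\cup U)-\mathrm{pen}(\hat T)+o(H).$$
Subadditivity of $\varphi$ gives (7). Taking $U=T^*$ and using (6) gives $B(\hat T)\le4H$. $\square$

### A.3 The missed signal forms a scheme

**Proposition 1.** *In the setting of A.2, let $1\le t\le s$, $L_t=\log(p/t)$, $tL_t=o(n)$ and $\lambda^2=L_t/n$. Fix a small $\zeta$ with $1/\zeta$ an integer, and let $\eta\le\eta_0(\zeta)$ be small enough. Suppose $\theta_a=\vartheta_a+g_a$, where*
$$\sum_j(|\vartheta_{a,j}|\wedge\lambda)\le Ct\lambda,\qquad\|g_a\|_2^2\le Ct\lambda^2,\qquad\max_{|J|\le t/\eta^2}\|(Mg_a)_J\|_2\le\eta\sqrt t\lambda\tag{12}$$
*for $M\in\{I,\Sigma_0,\Sigma_a\}$. Let $J_0$ be any set of at most $\eta t$ coordinates, and let $J_1$ hold the $\lceil t/\eta\rceil$ largest coordinates of the guide.*

*With probability tending to one there are disjoint sets*
$$U_i\subseteq\{j:\max_a|\vartheta_{a,j}|>\zeta\lambda\}\setminus(J_0\cup J_1),\qquad|U_i|\le\zeta^{-2},$$
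*numbers $c_i\in(0,1]$, and random injections $\pi_i:U_i\to[p]$ with the following property. Let $z_i^{(a)}$ have entry $c_i\vartheta_{a,j}$ at $\pi_i(j)$ for $j\in U_i$, and zeros elsewhere. Then, for $\Omega\in\{I,\Sigma_0\}$,*
$$\|\hat\theta_a-\theta_a\|_\Omega^2\le\sum_i\min\|z_i^{(a)}\|_\Omega^2+\|g_a\|_\Omega^2+C\sqrt\zeta\,t\lambda^2,\tag{13}$$
$$\max_j\sum_i\mathbb E\Big[\exp\Big(\tfrac12\sum_am_a\|z_i^{(a)}\|_{(a)}^2\Big)\mathbb 1\{j\in\pi_i(U_i)\}\Big]=O(L_t^{-2}),\tag{14}$$
$$\max_{|J|\le\eta t}\|(\Omega(\hat\theta_a-\theta_a))_J\|_2\le\zeta\sqrt t\lambda.\tag{15}$$
*The minimum and the expectation refer to the $\pi_i$ only.*

*Proof.* Lemma 2(ii) applies with $T^*=\{j:\max_a|\vartheta_{a,j}|>\lambda\}$ and $H=CtL_t$. Work on its event, and write $T=\hat T$ and $Q_a=Q_{a,T}$. Divide all vectors by $\lambda$ and multiply $\mu_a,m_a$ by $\lambda^2$. Now $\lambda=1$ and $\mu_a\asymp L_t$.

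We have $|T|\le Ct/\eta$. Since $Q_a\theta_a$ agrees with $\theta_a$ off $T$, also $\|\vartheta_{a,T^c}\|_2^2\le Ct$. Put
$$F'=\{j\notin T:\max_a|\vartheta_{a,j}|>\sqrt\eta\},\qquad f_a=\vartheta_{a,F'}.$$
By (12), $|F'|\le Ct/\sqrt\eta$, $\|f_a\|_1\le Ct$ and $\|\vartheta_{a,T^c}-f_a\|_2^2\le C\sqrt\eta\,t$. Define
$$\mathrm{mass}(U)=\sum_a\|f_{a,U}\|_2^2,\qquad\mathrm{cost}(U)=\{\ell(T\cup U)-\ell(T)\}_+/L_t.$$
By (5) and (6), adding $u=O(t)$ arbitrary coordinates raises the cost by at most $u+o(t)$. A move (M2) from a set of size $O(t)$ raises it by $o(t)$.

**Step 1: correlated coordinates are cheap.** Let $|U|=O(t)$, $v\in V_{T\cup U}$, and let $M$ be one of the $\Sigma_k$. We claim that there is a set $G(M,v)$ such that adding any part of it to $U$ raises the cost by $o(t)$, and
$$\|(Mv)_{F'\setminus G(M,v)}\|_2\le\eta\|v\|_2.\tag{16}$$
Let $t'=1+|T\cup U\cup F'|$ and fix a small $\delta$. Scale $v\neq0$ to norm $\sqrt{t'}/\delta$ and round it to an integer vector $\tilde v$. Then $\|v-\tilde v\|_2\le\delta\|v\|_2$ and $\|\tilde v\|_1=O(t)$.

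Let $G$ hold the $\lceil t'/\delta^2\rceil$ largest coordinates of $\hat M\tilde v$, where $\hat M$ is the estimate of $M$. The move (M3) has price $O(t)$, and $\|(\hat M\tilde v)_{F'\setminus G}\|_2\le\delta\|(\hat M\tilde v)_G\|_2$. By Condition 4, $\|(Mv)_{F'\setminus G}\|_2\le C\delta\|v\|_2$. This gives (16).

**Step 2: cheap sets carry little mass.** We show that every $U$ with $|U|\le Ct/\sqrt\eta$ satisfies
$$\mathrm{mass}(U)\le C\,\mathrm{cost}(U)+C\eta^{1/4}t.\tag{17}$$
Put $U^0=U$ and
$$U^{l+1}=U^l\cup\Big(F'\cap\bigcup_aG(\Sigma_a,Q_af_{a,U^l})\Big).$$
The total mass is at most $Ct$, so $\mathrm{mass}(U^{l+1}\setminus U^l)\le C\eta^2t$ for some $l\le\eta^{-2}$. For this $l$, $\mathrm{cost}(U^l)\le\mathrm{cost}(U)+o(t)$.

Put $v_a=Q_af_{a,U^l}$, which has norm at most $C\sqrt t$. By (16) and the choice of $l$, $|\langle v_a,f_{a,F'\setminus U^l}\rangle_{(a)}|\le C\eta t$. As $v_a$ is orthogonal to $V_T$ and supported on $T\cup F'$, (12) gives
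$$\big|\langle\theta_a,v_a\rangle_{(a)}-\|v_a\|_{(a)}^2\big|\le C\eta^{1/4}t.$$
The vector $v_a$ agrees with $f_{a,U^l}$ off $T$. Hence
$$B(T)-B(T\cup U^l)\ge\sum_a\mu_a\big(2\langle\theta_a,v_a\rangle_{(a)}-\|v_a\|_{(a)}^2\big)\ge cL_t\,\mathrm{mass}(U)-C\eta^{1/4}tL_t.$$
Comparing with (7) proves (17).

Now let $|J|\le\eta t$ and $v\in V_{T\cup J}$. Apply (17) to $J\cup(F'\cap G(M,v))$ and (16) to the rest of $F'$. This gives
$$|v^\top Mf_a|\le C\eta^{1/8}\sqrt t\,\|v\|_2.\tag{18}$$
With $v=P_{a,T}f_a$ and $M=\Sigma_a$, we get $\|P_{a,T}f_a\|_2\le C\eta^{1/8}\sqrt t$. By (12), $\|P_{a,T}g_a\|_2\le C\eta\sqrt t$. Therefore
$$\|Q_a\theta_a-f_a-g_a\|_2+\|\theta_a-\hat\theta_a-f_a-g_a\|_2\le C\eta^{1/8}\sqrt t.\tag{19}$$
Next, $\|(\Omega f_a)_J\|_2\le C\eta^{1/8}\sqrt t$. For $\Omega=I$ this is (17), and for $\Omega=\Sigma_0$ it is (18) with $v=(\Sigma_0f_a)_J$. Together with (12) and (19), this proves (15).

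**Step 3: small clusters.** Remove four groups of coordinates from $F'$.

- Those with $\max_a|\vartheta_{a,j}|\le\zeta$. By (12), their mass is at most $C\zeta t$.
- Those with $\max_a|\vartheta_{a,j}|>1/\zeta$. There are at most $C\zeta^2t$ of them, which bounds their cost up to $o(t)$.
- Those in $J_0\cup J_1$. By (M1) and (M3), their cost is at most $\eta t+o(t)$.
- Those in components with more than $D=\zeta^{-2}$ vertices of the graph induced on what remains.

For the last group, choose a maximal subset with mutual distances above $2D$ in the induced graph. The balls of radius $D$ around its points are disjoint, and each has more than $D$ vertices. So the subset has at most $Ct/(\zeta D)=C\zeta t$ points. From them, $2D$ moves (M2) reach the whole group, whose cost is thus at most $C\zeta t$.

By (17), the removed mass is at most $C\zeta t$. Call the remaining set $F$ and its components $U_i$. Then $|F|\le Ct/\zeta$ and $|U_i|\le D$.

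**Step 4: the clusters are nearly orthogonal.** Let $M$ be one of the $\Sigma_k$. Let $M^{\rm off}$ keep only its entries between different clusters. These are at most $2\eta$ in absolute value, and $\|M^{\rm off}\|_{\rm op}\le2C_0$. We show that, for all $U\subseteq F$,
$$\sum_{j\in F}|f_{a,j}|\,|(M^{\rm off}f_{a,U})_j|\le C\zeta t.\tag{20}$$
Let $J=\{j\in F:|(M^{\rm off}f_{a,U})_j|>\zeta\}$. Form $U'$ by keeping each point of $U$ independently with probability $\zeta^3$. Put $v=f_{a,U'}$ and $J'=\{j\in F:|(Mv)_j|\ge\zeta^4/2\}$.

For $j\in J$, the variable $Y=(M^{\rm off}v)_j$ satisfies $|\mathbb EY|>\zeta^4$. It is a sum of independent terms bounded by $2\eta/\zeta\le\zeta^4$, so $\mathbb EY^4\le C(\mathbb EY^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(|Y|\ge\zeta^4/2)\ge c$.

Independently of $Y$, the set $U'$ misses the cluster of $j$ with probability at least $1-\zeta$. In that case $(Mv)_j=Y$. Thus $\mathbb E\,\mathrm{mass}(J')\ge c\,\mathrm{mass}(J)$.

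On the other hand, (16) gives $|J'\setminus G(M,v)|\le C\eta^2t/\zeta^8\le\eta t$. So $\mathrm{cost}(U'\cup J')\le|U'|+\eta t+o(t)$. Since $\mathbb E|U'|\le C\zeta^2t$, (17) yields $\mathrm{mass}(J)\le C\zeta^2t$.

In (20), the terms outside $J$ sum to at most $\zeta\|f_a\|_1$. The terms in $J$ sum to at most $C\sqrt{t\,\mathrm{mass}(J)}$. This proves (20). With (12) and (19), it gives
$$\|\hat\theta_a-\theta_a\|_\Omega^2\le\sum_i\|f_{a,U_i}\|_\Omega^2+\|g_a\|_\Omega^2+C\sqrt\zeta\,t.\tag{21}$$

**Step 5: the energies.** Choose a root in each $U_i$, and let $p_i$ be the size of its type class. Put
$$N_i=1\vee\frac{p_i}{tL_t^2},\qquad\mathcal E_i=\sum_am_a\|f_{a,U_i}\|_{(a)}^2.$$
Let $\mathcal C=\{i:\mathcal E_i>2\log N_i\}$ and $U=\bigcup_{i\in\mathcal C}U_i$.

Add the roots of these clusters by one move (M1) per type, and the rest of $U$ by $D$ moves (M2). By (5),
$$\ell(T\cup U)-\ell(T)\le\sum_{i\in\mathcal C}\log N_i+o(tL_t).$$
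We have $\mu_a\ge(1-2\eta)m_a$ and $\sum_i\mathcal E_i\le CtL_t$. So (12), (19) and (20) give
$$B(T)-B(T\cup U)\ge\sum_a\mu_a\big(2\langle Q_a\theta_a,f_{a,U}\rangle_{(a)}-\|f_{a,U}\|_{(a)}^2\big)\ge\sum_{i\in\mathcal C}\mathcal E_i-C\sqrt\zeta\,tL_t.$$
By (7),
$$\sum_i(\mathcal E_i-2\log N_i)_+\le C\sqrt\zeta\,tL_t.\tag{22}$$

**Step 6: relocation.** Each $U_i$ lies in the ball of radius $1/\eta$ around its root. Choose a coordinate of the same type uniformly at random, and let $\pi_i$ be the corresponding bijection restricted to $U_i$.

This changes each entry of $(\Sigma_k)_{U_iU_i}$ by at most $2\eta^2$. The associated quadratic forms therefore change by a factor in $[1-\zeta,1+\zeta]$. Put
$$c_i^2=(1-\zeta)\min(1,\,2\log N_i/\mathcal E_i),$$
and discard the clusters with $c_i=0$. Since $\|f_{a,U_i}\|_\Omega^2\le C\mathcal E_i/L_t$, (21) and (22) imply (13).

The exponential in (14) is at most $N_i$, which equals $p_i/(tL_t^2)$ for every retained cluster. A coordinate lies in $O(1)$ balls, so $\mathbb P(j\in\pi_i(U_i))=O(1/p_i)$. There are $O(t)$ clusters, and (14) follows. $\square$

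### A.4 Proof of Theorem 1

Fix a small $\zeta$ and $\eta\le\eta_0(\zeta)$ with $1/\eta$ an integer. Put $\zeta'=\eta^2$ and take $\eta'\le\eta_0(\zeta')$. We show that the loss is at most $(1+C\sqrt\zeta)R$ with probability tending to one, where $R=R_\Omega$. Write $\lambda(t)=\sqrt{\log(p/t)/n_0}$ and $\nu=\sqrt{L/n_1}$. Atoms with $z_i^{(0)}=0$ are always discarded.

The following observation fixes $C_1$. Suppose the $z_i^{(0)}$ are shrunken and relocated disjoint pieces of $\beta$, the load is at most one, and $\mathcal E(z_i)\ge cn\|z_i^{(0)}\|_2^2$. By Lemma 1(i),
$$\sum_i\|z_i^{(0)}\|_1\le\Big(s\sum_i\|z_i^{(0)}\|_2^2\Big)^{1/2}\le Cs\sqrt{L/n}.\tag{23}$$
Take $C_1\ge C_0^2$ so large that this is at most $(C_1/2)s\sqrt{L/n''}$ for every $n''\le C_0n$.

**A single run.** Consider case (a), or case (b) with $h>C_1s\lambda(s)$. Lemma 1(ii) gives $R\ge cs\lambda(s)^2$. Apply Proposition 1 with $t=s$ and $g_a=0$, and put $z_i^{(k)}=0$ for the samples not used.

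The atoms satisfy (4) by (14). They satisfy (3) for the samples used, because they are disjoint pieces of the true parameters. For the other samples, (3) follows from (23). So they form a scheme, and (13) gives the claim.

It remains to treat case (b) with $h\le C_1s\lambda(s)$. Put $d=\beta-w^{(k_*)}$ and $g=w^{(k_*)}-\hat w$. Lemma 1(ii) gives
$$R\ge c\big(s\nu^2+h^2\wedge h\lambda(s)\big).$$
We build one list of atoms from each step of the algorithm.

**First list.** Along a subsequence, either $h\gtrsim s\nu$ or $h=o(s\nu)$.

Suppose $h\gtrsim s\nu$. Let $T^*$ consist of $\mathrm{supp}\,\beta$ and the coordinates where a contrast in use exceeds $\nu$. Lemma 2(i), with $H=CL(s+h/\nu)$, gives
$$\|g\|_2^2=O_P(\nu h)=o_P\big(h^2\wedge h\lambda(s)\big).\tag{24}$$
Here we used $s\to\infty$ and $\lambda(s)/\nu\to\infty$. In this case the first list is empty.

Suppose $h=o(s\nu)$. Let $\mathcal A_0=\{k:h_k=o(s\nu)\}$, and pass to a subsequence on which $h_k\gtrsim s\nu$ for the other $k$. Let $J_0$ contain the $o(s)$ coordinates where $|w_j^{(k)}-\beta_j|>\nu$ for some $k\in\mathcal A_0$.

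For $k\in\mathcal A_0$ put $g_k=(w^{(k)}-\beta)_{J_0^c}$, so that $\|g_k\|_2^2=o(s\nu^2)$ and $\vartheta_k=\beta$ off $J_0$. For the other $k\in\mathcal A$ put $g_k=0$. Apply Proposition 1 with $t=s$ and constants $\zeta',\eta'$.

Put $z_i^{(0)}=z_i^{(k_*)}$, and $z_i^{(k)}=0$ for auxiliary $k\notin\mathcal A$. The primary sample multiplies the energies by $1+O(n_0/n_1)$, which we offset by shrinking the atoms by a factor $1-o(1)$. The resulting list has load $O(L^{-2})$ and total sparsity at most $s$. Its value $V_1$ satisfies
$$\|g\|_\Omega^2\le(1+o(1))V_1+C\sqrt\zeta\,R.\tag{25}$$
Its $k$th contrast sum is zero for $k\in\mathcal A_0$ and at most $h_k$ for $k\in\mathcal A\setminus\mathcal A_0$. By (23), it is at most $h_k/2$ for $k\notin\mathcal A$. Moreover, Lemma 2(ii) and (15) give
$$\|g\|_2^2\le Cs\nu^2,\qquad\max_{|J|\le\eta's}\|(Mg)_J\|_2\le C\eta^2\sqrt s\,\nu\quad(M=I,\Sigma_0).\tag{26}$$
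Inequality (25) also holds under (24), with $V_1=0$.

**Second list, without correction.** If $C_1n_0h^2\le\log p$, use one atom. Its component $z^{(0)}$ equals $h$ at a uniformly random coordinate, and its auxiliary components are zero. Its load is at most $p^{-1/2}$ and its value is $V_2=h^2$. By (24) or (26), $|d^\top\Omega g|\le h\|\Omega g\|_\infty\le C\eta R$. Hence
$$\|\hat\beta-\beta\|_\Omega^2\le V_2+\|g\|_\Omega^2+C\sqrt\zeta\,R.\tag{27}$$

**Second list, with correction.** Otherwise let $t$ be the smallest integer in $[1,s]$ with $C_1t\lambda(t)\ge h$ and $t\lambda(t)^2\ge s\nu^2$. By minimality, either $h\ge ct\lambda(t)$ or $t\lambda(t)^2\le2s\nu^2$. Lemma 1(ii) then gives $t\lambda(t)^2\le CR$. If $h=o(s\nu)$, then $t=o(s)$.

Condition on the auxiliary data, and apply Proposition 1 to the residual problem with $\vartheta_0=d$ and $g_0=g$. Assumption (12) follows from (24) or (26). Set all auxiliary components of the atoms to zero. This list has load $O(L^{-2})$, contrast sums at most $h$, and total sparsity at most $Ct/\zeta$. By (13), its value $V_2$ satisfies (27).

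We claim that the two lists have total sparsity at most $(1+o(1))s$. This is clear if $h=o(s\nu)$, and also if the first list is empty and $Ct/\zeta\le s$.

In the remaining case, $s<Ct/\zeta$, and $\|g\|_2^2=o_P(t\lambda(t)^2)$ by (24). At most $s+Ct/\zeta\le t/\eta$ coordinates of $\hat w$ exceed $\zeta\lambda(t)/2$, so all of them lie in $J_1$. If $j\in\bigcup_iU_i$ and $\beta_j=0$, then $|w_j^{(k_*)}|=|d_j|>\zeta\lambda(t)$ and $j\notin J_1$. This forces $|g_j|>\zeta\lambda(t)/2$. There are $o_P(s)$ such coordinates, which proves the claim.

**Merging.** The union of the two lists satisfies (4). Its contrast sums are at most $(1+o(1))h_k$, and its total sparsity is at most $(1+o(1))s$. Shrinking the atoms by a factor $1-o(1)$ restores the contrast constraints.

If the sparsity exceeds $s$, the number of atoms is of order $s$, since their sizes are bounded. Deleting the $o(s)$ least valuable atoms then restores the sparsity constraint and loses a fraction $o(1)$ of the value. So $V_1+V_2\le(1+o(1))R$. Combining this with (25) and (27) completes the proof. $\square$

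### A.5 Proof of Theorem 2

Take a scheme with value $V\ge(1-o(1))R_\Omega$. Shrink the values of each atom so that $\|z_i^{(0)}\|_\Omega^2=v_i$ is constant, with $\sum_iv_i=V$. Whenever $\|z_i^{(k)}\|_{\Sigma_k}>\|z_i^{(0)}\|_{\Sigma_k}$, replace $z_i^{(k)}$ by $z_i^{(0)}$. Both changes preserve (3) and (4).

Fix $\alpha\in(0,1)$ and independent uniform signs $\varsigma_i$. Use the prior
$$(\beta,w^{(1)},\dots,w^{(K)})=\alpha\sum_i\varsigma_iz_i,$$
with constant coefficients within each sample and $N(0,\sigma_k^2)$ errors. It satisfies (1). Since $\mathbb E\|w^{(k)}\|_2^2\le CV\to0$, it gives a law in $\mathcal P$ with probability tending to one.

Write $\beta_i=z_i^{(0)}$, $S_i=\mathrm{supp}\,\beta_i$ and $q_{ij}=\mathbb E[e^{\mathcal E(z_i)/2}\mathbb 1\{j\in S_i\}]$. Then $\mathbb P(j\in S_i)\le q_{ij}$ and $\sum_iq_{ij}\le1/L$. Consequently
$$\mathbb E\big(\|\beta\|_\Omega^2-\alpha^2V\big)^2\le2\sum_{i\ne l}\mathbb E(\beta_i^\top\Omega\beta_l)^2\le C\sum_{i,l,j}v_iq_{ij}\,\mathbb E(\Omega\beta_l)_j^2\le CV^2/L.\tag{28}$$

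Let $\hat\beta$ be any estimator, and let $u$ be a Euclidean unit vector in the direction of $\Omega\hat\beta$. Put $Y_i=\sum_jq_{ij}u_j^2$, so that $\sum_iY_i\le1/L$. Call atom $i$ *found* if $\|u_{S_i}\|_2^2>\sqrt L\,Y_i$.

Given the atoms and signs, let $\Lambda_i$ be the likelihood ratio of the true law against the law with atom $i$ deleted. Under the true law, $\log\Lambda_i$ has mean $\alpha^2\mathcal E(z_i)/2$. Its variance is at most $C\mathcal E(z_i)$, because the atoms have bounded norm. Chebyshev's inequality gives
$$\mathbb P\big(\Lambda_i>L^{1/4}e^{\mathcal E(z_i)/2}\big)\le\frac{C}{(1-\alpha^2)\log L}.$$

With atom $i$ deleted, $u$ is independent of $z_i$. For fixed $u$, Markov's inequality gives $\mathbb E[e^{\mathcal E(z_i)/2}\mathbb 1\{i\text{ found}\}]\le L^{-1/2}$. A change of measure now yields
$$\max_i\mathbb P(i\text{ found})\le\frac{C}{(1-\alpha^2)\log L}+L^{-1/4}\to0.$$

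By the Cauchy–Schwarz inequality, the atoms that are not found contribute at most $C\sqrt V\,L^{-1/4}$ to $|u^\top\beta|$. For the others, let $r_j$ be the number of sets $S_i$ containing $j$. Then
$$\Big\|\sum_{i\text{ found}}\varsigma_i\beta_i\Big\|_2^2\le\sum_{i\text{ found}}\|\beta_i\|_2^2+\sum_{i,j}\beta_{i,j}^2(r_j-1).$$
The right side has expectation at most $o(V)+CV/L$. Thus $u^\top\beta=o_P(\sqrt V)$. Finally, by (28),
$$\|\hat\beta-\beta\|_\Omega^2\ge\|\beta\|_\Omega^2-C_0(u^\top\beta)^2=\alpha^2V-o_P(V),$$
uniformly over estimators. Choosing $\alpha^2>1-\gamma$ completes the proof. $\square$

## Appendix B. Proof in Section 3

**Proof of Theorem 3.** Multiplying all atoms by $\sqrt{1-\eta}$ shows that holding out a fraction $\eta$ of the data raises $R_\Omega$ by a factor at most $(1-\eta)^{-1}+o(1)$. By Theorem 1, the oracle candidate has loss at most $(1+\gamma/2)R_{\Sigma_0}$ for suitable tuning constants.

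Let $n_v$ be the held-out size. For a candidate $b$, let $\Delta(b)$ be its held-out residual sum of squares minus that of $\beta$. Chebyshev's inequality gives
$$\big|\Delta(b)-n_v\|b-\beta\|_{\Sigma_0}^2\big|\le\eta\,n_v\|b-\beta\|_{\Sigma_0}^2+O_P(1)$$
simultaneously for the boundedly many candidates. Without the added score, the selected loss is therefore at most $(1+3\eta)$ times the smallest loss, plus $O_P(1/n_0)$. This suffices when $n_0R_{\Sigma_0}\to\infty$.

Now let $K=1$ in case (b). If the oracle candidate is $\hat w$, the diverging added score absorbs the $O_P(1)$ terms. The selected loss is then at most $(1+3\eta)$ times that of $\hat w$. Otherwise $n_0h^2\ge c\log p$, so $n_0R_{\Sigma_0}\ge c\log p$ by Lemma 1(ii), and the added score is $o(n_0R_{\Sigma_0})$. $\square$

## Appendix C. Proofs in Section 4

To bound the value of a scheme, delete the atoms whose first component can vanish. Fix the values and the order of the others as in Lemma 1(i). At most $s$ atoms remain.

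**Proof of Theorem 4.** The lower bound is Lemma 1(ii). If all covariance matrices equal $\Sigma$, the numbers $b_i=\|z_i^{(0)}\|_\Sigma$ and $a_{k,i}=\|z_i^{(k)}\|_\Sigma$ are feasible for $R^\circ$. So $R_\Sigma\le R^\circ$.

Let $K=1$ in case (a), so that $R^\circ\asymp s\lambda^2$. Rescaling coordinates shows that replacing $\log(p/j)$ by $L$ lowers $R^\circ$ by at most $2\sum_j\log(s/j)/m_0\le2s/m_0=o(R^\circ)$.

For a pair with $b-a=d$,
$$m_0b^2+m_1a^2=(m_0+m_1)(b-\rho d)^2+m_0\rho d^2.$$
Hence the largest $b^2$ with $|d|\le\lambda x/\sqrt\rho$ is $\lambda^2f(x)$. Here $f(x)=(\sqrt\rho\,x+\sqrt{(1-\rho)(1-x^2)})^2$ on $[0,\sqrt\rho]$, and $f=1$ beyond.

It follows that $R^\circ/(s\lambda^2)$ is asymptotic to the least concave majorant of $f$ at $\sqrt\rho\,h/(s\lambda)$. The upper bound is Jensen's inequality. The lower bound mixes two values, with a rounding loss of at most $\lambda^2$.

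On $[0,\sqrt\rho]$, $f''$ is decreasing and $f''(0)=2(2\rho-1)$. So $f$ is concave if $\rho\le1/2$, and otherwise it is convex and then concave. In the latter case
$$\frac{f(x)-f(0)}x=(2\rho-1)x+2\sqrt{\rho(1-\rho)(1-x^2)}\le1,$$
with equality at $x=2\rho-1$. The majorant is therefore $\Psi_\rho$. $\square$

**Proof of Theorem 5.** Put $\nu_i^2=2\log(p/i)/m_+$ and $\nu=\nu_s$. Let $\delta_{i,k}=\|z_i^{(0)}-z_i^{(k)}\|_1$ and $\delta_i=\max_k\delta_{i,k}$. The energy bound and the triangle inequality give
$$\|z_i^{(0)}\|_{\Sigma_0}\le(\lambda_i\wedge\delta_{i,1})+C\nu_i,\qquad\|z_i^{(0)}\|_{\bar\Sigma}\le\nu_i+\delta_i.\tag{29}$$

Suppose first that $h\gtrsim s\nu$. Then $s\nu^2=o(R_c)$, because $R_c\ge c\min(h^2,h\lambda_s,s\lambda_s^2)$. The first bound in (29) shows that the value is at most $(\sqrt{R_c}+C\sqrt s\,\nu)^2\sim R_c$. Since $R^\circ\ge R_c$, all the claims follow.

Now suppose that $h=o(s\nu)$. Only $o(s)$ atoms have $\delta_i>\nu$. By the first bound in (29), they contribute at most $(\sqrt{R_c}+o(\sqrt s\,\nu))^2$.

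The other atoms satisfy $\sum_i\delta_i^2\le K\nu h=o(s\nu^2)$. Put $\kappa_i=C_0^2\wedge\Gamma\|z_i^{(0)}\|_0$. Then $\|z_i^{(0)}\|_{\Sigma_0}^2\le\kappa_i\|z_i^{(0)}\|_{\bar\Sigma}^2$ and $\sum_i\kappa_i\le\Gamma s$. Also $\sum_{i\le s}(\nu_i^2-\nu^2)\le2s/m_+$. By the second bound in (29), these atoms contribute at most $(1+o(1))\Gamma s\nu^2$. This proves the upper bound.

For the lower bounds, the maximizer for $R_c$ has at most $1+h/\lambda_s=o(s)$ nonzero entries. Turn it into atoms with zero auxiliary components, as in Lemma 1(ii).

Under the invariance assumption, let $v$ attain $\Gamma$. Since $\Gamma\ge1$, we have $\|v\|_0\le C_0^2$. Add $(1-o(1))s/\|v\|_0$ further atoms. In each, all components equal a uniformly random group image of $v$, scaled to energy $2(1-\delta)L$.

These atoms have zero contrasts and load at most $(s/p)^\delta$. Since $m_0=o(m_+)$, their value is $(1-\delta-o(1))\Gamma s\nu^2$. Letting $\delta\to0$ gives the asymptotic equality.

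Without invariance, use uniformly placed coordinate vectors instead of the images of $v$. This gives the general lower bound. $\square$
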